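# A cube-root accuracy limit for global minimizers of $\ell_0$ framelet models in idealized SPECT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng, Li, Krol, Schmidtlein, Zeng and Xu regularize SPECT reconstruction by the Moreau envelope of the $\ell_0$ norm of geometric tight framelet (GTF) coefficients. We determine how accurate the global minimizers of this model can be. The data are unbinned Poisson counts of the planar Radon transform with exposure $n$, and the image has $N^2\le n$ pixels. On one fixed octagonal phantom, with probability at least $0.9$, the squared error is at least $c(\log n/n)^{1/3}$ for every penalty weight and every envelope parameter $\beta\le2$. The bound holds for any fixed tight frame of finitely supported filters, however redundant, and the GTF model attains it. If the low-pass channel of the GTF is left unpenalized, the error is still at least $cn^{-1/3}$, provided $\beta\le N^{-2}$. This second bound rests on a sharp combinatorial inequality: despite its diagonal filters, the GTF charges less for a coarse axis-parallel staircase than for a diagonal edge. The limit is not imposed by the data. Up to logarithms, another estimator achieves $n^{-2/5}$ on all convex lesions of unit contrast, and the same model with five difference filters achieves $n^{-1/2}$ on the octagon.

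Keywords: SPECT, $\ell_0$ regularization, tight framelet, lower bound, staircase artifact

## 1. Introduction

The number of photons available in single photon emission computed tomography (SPECT) is limited by dose and scanning time. A reconstruction model should therefore be judged by how fast its error decreases with the count level $n$.

Zheng *et al* [15] combine the Poisson likelihood with the Moreau envelope of the $\ell_0$ norm, applied to the 18 channels of the geometric tight framelet of [10]. They choose this frame for its redundancy and for its filters in the horizontal, vertical and diagonal directions. Their analysis concerns convergence of a fixed-point proximity algorithm to a local minimizer, and their simulations show less noise and staircasing than total variation produces. One may hope to improve the method by a global solver, better tuning, a finer grid or a more redundant frame. We ask how much these changes can deliver.

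The closest benchmark is due to Candès and Donoho [5]. For Radon data in white noise of variance $1/n$ and images with $C^2$ edges, wavelet shrinkage has squared error of order $n^{-1/3}$, whereas curvelets essentially attain the optimal order $n^{-2/5}$. Those estimators threshold multiscale coefficients, and their analysis does not apply to a nonconvex variational model. Indeed, the penalty of [15] is a truncated quadratic, as in the weak membrane model [3], and it may place an edge along any path of pixels.

For related variational models one knows continuum limits [4, 6] and upper error bounds [7]. Storath *et al* [13] discuss the geometric staircasing caused by horizontal and vertical differences, and reduce it by adding further directions. We know of no earlier lower bound on the error of an $\ell_0$ frame model in tomography that is uniform in the grid and the penalty weight.

Our contributions, all for the idealized data of section 2 and $N^2\le n$, are the following.

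- For every fixed tight frame of finitely supported filters and $\beta\le2$, global minimizers have squared error at least $c(\log n/n)^{1/3}$ on an octagon (theorem 3.3). For the GTF this is sharp, including the logarithm (theorem 6.3).
- The 17 high-pass filters of the GTF charge an edge by its horizontal plus vertical extent, with a surcharge wherever it is not straight and axis-parallel (theorem 4.2). As a result, exempting the low-pass channel does not improve the exponent when $\beta\le N^{-2}$ (theorem 5.2).
- Five difference filters in place of the GTF give error $O(n^{-1/2}\log^{5/2}n)$ on the same octagon (theorem 6.3).

Section 2 fixes the model. Section 3 treats general tight frames, section 4 computes the GTF cost of an edge, and section 5 applies that computation. Section 6 proves the upper bounds, and section 7 concludes.

## 2. The reconstruction model

This section describes the data and the estimator, and collects basic estimates.

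Let $\Omega=[-\frac12,\frac12]^2$ and let $R$ be the Radon transform. Lines meeting $\Omega$ carry the usual measure, and $\|\cdot\|$ is the $L^2$ norm on $\Omega$ or on these lines. A *phantom* is a function $f=1+\mathbf 1_K$ on $\Omega$ with $K$ compact and convex. The *octagon* is the phantom with
$$K=\{|x|\le\tfrac14,\ |y|\le\tfrac14,\ |x|+|y|\le\tfrac38\}.$$
Its edges have exactly the four orientations for which the GTF was designed.

Fix a background level $\gamma>0$ and put $r=Rf+\gamma$. We observe a Poisson process of lines $(\ell_j)$ with intensity $nr$. An *image* is a function that is constant on the pixels of an $N\times N$ grid, where $N^2\le n$. The negative log-likelihood is
$$F(u)=n\int Ru-\sum_j\log\big(Ru(\ell_j)+\gamma\big).$$

A *bank* $D$ is a fixed finite family of finitely supported filters, acting by periodic convolution. For $\beta>0$ and $\theta=\sqrt{2\beta}$, let
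$$P_D(u)=\operatorname{env}_{\beta\|\cdot\|_0}(Du)=\sum_i\min\{(Du)_i^2/\theta^2,\,1\}.$$
A *minimizer* is an image
$$\hat u\in\arg\min_{u\ge0}\{F(u)+\lambda P_D(u)\},\qquad\lambda>0. \tag{1}$$
Minimizers exist by continuity and coercivity. When $D$ is the GTF, (1) is model (8) of [15].

Throughout, $n$ is sufficiently large. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\gamma$ and $D$. "With high probability" means with probability tending to one, uniformly in $N$.

We use the classical identity [11]
$$\|Rv\|^2=c\iint\frac{v(x)v(y)}{|x-y|}\,dx\,dy=c'\|v\|_{\dot H^{-1/2}}^2 .$$
In particular, $\|R\mathbf 1_B\|^2\asymp\rho^3$ for a square $B$ of side $\rho$.

**Lemma 2.1.** *(i) Suppose $v$ is supported on disjoint rectangles with sides in $[\rho,2\rho]$ and has mean zero on each. Then $\|Rv\|^2\lesssim\rho\|v\|^2$.*

*(ii) Suppose $|v|\le1$ and $v$ is supported within distance $\delta\le\frac12$ of the boundary of a convex subset of $\Omega$. Then $\|Rv\|^2\lesssim\delta^2\log(1/\delta)$.*

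**Proof.** (i) Let $g$ be a test function with mean $g_B$ on the rectangle $B$. Then
$$\sum_B\int_B|g-g_B|^2\lesssim\rho\iint\frac{|g(x)-g(y)|^2}{|x-y|^3}\asymp\rho\|g\|_{\dot H^{1/2}}^2,$$
and the claim follows by duality. (ii) The support meets a disc of radius $t$ in area $O(t\min\{t,\delta\})$. Insert this in the double integral. □

Let $f_N$ be the image of pixel averages of $f$. Then $\|f_N-f\|^2\lesssim N^{-1}$, so $\|R(f_N-f)\|^2\lesssim N^{-2}$. A slanted side of the octagon cuts $\gtrsim N$ pixels into parts of comparable area. Hence, for the octagon and any image $u$,
$$\|u-f\|^2\le h\quad\Longrightarrow\quad Nh\gtrsim1. \tag{2}$$

We next split the likelihood. With $\phi(x)=x-\log(1+x)\ge 0$, define
$$W(v)=\sum_j\frac{Rv(\ell_j)}{r(\ell_j)}-n\int Rv,\qquad Q(u)=\sum_j\phi\Big(\frac{R(u-f)(\ell_j)}{r(\ell_j)}\Big).$$
Then $F(u)-F(f)=Q(u)-W(u-f)$. Consequently, for every image $u\ge0$,
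$$Q(\hat u)+\lambda P_D(\hat u)\le Q(u)+\lambda P_D(u)+W(\hat u-u). \tag{3}$$

The variable $W(v)$ is centred, with variance $\asymp n\|Rv\|^2$. For $u\ge0$ the arguments of $\phi$ satisfy $1+x\ge c$, so that $x^2/(1+x)^2\lesssim\phi(x)\lesssim x^2$. By Markov's inequality, each fixed $u\ge0$ satisfies
$$Q(u)\lesssim n\|R(u-f)\|^2,\qquad F(u)-F(f)\lesssim1+n\|R(u-f)\|^2 \tag{4}$$
with probability at least $0.99$.

For a pixel $p$, the variable $W_p=W(\mathbf 1_p)$ has variance $\asymp\sigma^2$, where
$$\sigma^2=n/N^3 .$$
Thus, with probability at least $0.99$,
$$\sum_pW_p^2\lesssim\sigma^2N^2,\quad\text{and so}\quad|W(v)|\lesssim\sigma N^2\|v\|\ \text{ for all images }v. \tag{5}$$

Finally, put $\Gamma_p=-\partial F(\hat u)/\partial u_p$. Multiplying $\hat u$ by a factor in $(0,1)$ does not increase the penalty. Therefore
$$\sum_p\hat u_p\Gamma_p\ge0. \tag{6}$$

## 3. A lower bound for every tight frame

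In this section $f$ is the octagon and $h_n=(\log n/n)^{1/3}$. We show that an accurate minimizer needs a large weight $\lambda$ to resist noise, and a small one to keep the low-pass penalty from emptying the image.

**Lemma 3.1.** *For any bank there is $c_1>0$ with the following property. With probability at least $0.97$, for all $\lambda,\beta>0$, a minimizer can satisfy $\|\hat u-f\|^2\le h_n$ only if $\lambda\ge c_1\log n$.*

**Proof.** Suppose that $\|\hat u-f\|^2\le h_n$ and $\lambda<c_1\log n$, with $c_1\le1$. By (2), $N\gtrsim1/h_n$ and $\sigma^2\lesssim\log n$. We work on the event (5) and the event (4) for $u=f_N$. No event below depends on $\lambda$ or $\beta$. Write $a_{jp}=R\mathbf 1_p(\ell_j)$.

*Step 1: $\Gamma$ is bounded above.* With high probability every pixel meets $O(n/N)$ observed lines, so $\sum_ja_{jp}^2\lesssim\sigma^2$. Adding $t\ge0$ to pixel $p$ changes $F$ by at most $-t\Gamma_p+Ct^2\sigma^2$, and $P_D$ by at most $C$. Minimality gives
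$$\Gamma_p\le C\sigma\sqrt\lambda\quad\text{for all }p. \tag{7}$$

*Step 2: $\Gamma_p-W_p$ is nearly constant on most blocks.* All but $O(N)$ coefficients $t$ of $f_N$ either vanish or satisfy $|t|\ge c$. Replacing $t\ne0$ by $t'$ lowers its penalty by at most $2|t-t'|/|t|$. Hence
$$P_D(f_N)-P_D(\hat u)\le C(N+N^2\sqrt{h_n}),$$
and (3) yields $Q(\hat u)\lesssim N^2\sqrt{h_n}\log n\le N^2n^{-1/7}$.

Set $q_j=1/r(\ell_j)-1/(R\hat u(\ell_j)+\gamma)$. Then
$$\Gamma_p-W_p=-\sum_ja_{jp}q_j,\qquad\sum_jq_j^2\lesssim Q(\hat u).$$

Let $m=\lfloor n^{1/100}\rfloor$ and $k=m^4$. Tile all but $o(N^2)$ pixels by $k\times k$ blocks. Let $\Pi$ be the orthogonal projection onto vectors supported on the blocks and having zero sum on each. Condition on the number of observed lines, which is $O(n)$ with high probability. The matrices $\Pi a_ja_j^t\Pi$ are then independent, positive semidefinite, and of norm at most $2/N\le2\sigma^2$. By lemma 2.1(i), the expectation of their sum has norm $O(k\sigma^2)$.

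We apply the matrix Chernoff bound [14]. For such a sum in dimension $d$, with terms of norm at most $b$ and expectation of norm at most $\mu$, it states that the norm exceeds $t\ge e\mu$ with probability at most $d(e\mu/t)^{t/b}$. So with high probability our sum has norm $O(k\sigma^2)$, and
$$\sum_p\big(\Pi(\Gamma-W)\big)_p^2\lesssim k\sigma^2N^2n^{-1/7}=o(\sigma^2N^2/k^2).$$
On all but a fraction $o(1)$ of the blocks, $\Gamma_p-W_p$ therefore varies by at most $2\sigma$.

*Step 3: most blocks contain a large $W_p$.* In a block choose $m$ pixels in one row, spaced $m^3$ apart. For each of them write $W_p=W_p'+W_p''$, where $W_p''$ is the centred contribution of lines that meet another chosen pixel. The lines through two chosen pixels have measure $O(1/(Nm^3))$. Thus $\operatorname{Var}W_p''\lesssim\sigma^2/m^2$, and $\max_p|W_p''|\le\sigma$ with probability $1-O(1/m)$.

The $W_p'$ involve disjoint sets of lines, so they are independent. They have variance $\asymp\sigma^2$, and each line contributes $O(1/N)=O(\sigma n^{-1/4})$. By the Berry–Esseen theorem, each $W'_p$ exceeds $\sqrt{\log m}$ standard deviations with probability at least $m^{-2/3}$. Hence, with probability $1-o(1)$, the block contains a pixel with $W_p\ge c_2\sigma\sqrt{\log n}$. With high probability this holds in all but a fraction $o(1)$ of the blocks.

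*Step 4: the contradiction.* By (5), all but $o(N^2)$ pixels satisfy $|W_p|\le\frac14c_2\sigma\sqrt{\log n}$. Compare such a pixel with the pixel of its block found in step 3. Step 2 and (7) give, for small $c_1$,
$$\Gamma_p\le-\tfrac12c_2\sigma\sqrt{\log n}$$
at all but $o(N^2)$ pixels. Also $\hat u_p\ge\frac12$ at all but $o(N^2)$ pixels, and $\sum_p\hat u_p\le3N^2$. Consequently
$$\sum_p\hat u_p\Gamma_p\le\sigma N^2\big(3C\sqrt\lambda-\tfrac18c_2\sqrt{\log n}\big).$$
This is negative for small $c_1$, contrary to (6). □

The opposite constraint comes from a filter whose entries have nonzero sum. Every tight frame contains one, because it does not annihilate constant images.

**Lemma 3.2.** *Suppose some filter of $D$ has nonzero sum. There is $c_3>0$ such that, with probability at least $0.98$, for all $\lambda>0$ and $0<\beta\le2$, a minimizer can satisfy $\|\hat u-f\|^2\le c_3$ only if $\lambda\lesssim\sigma+\sigma^2$.*

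**Proof.** By (2), $N$ is large when $c_3$ is small. The coefficients of $f_N$ for that filter are bounded away from zero at all but $O(N)$ positions. For small $c_3$, those of $\hat u$ are bounded away from zero at half of the positions or more. Since $\theta\le2$, we get $P_D(\hat u)\ge cN^2$.

Partition the grid into rectangles with sides between $b$ and $2b$ pixels. Form $u$ by moving the mass of $f$ in each rectangle into one of its pixels. Then $P_D(u)\le CN^2/b^2\le cN^2/2$ for a suitable constant $b$. Moreover $\|u-f\|\lesssim1$, and $\|R(u-f)\|^2\lesssim1/N$ by lemma 2.1(i). Now (3)–(5) give
$$\lambda N^2\lesssim n/N+\sigma N^2=(\sigma^2+\sigma)N^2.\qquad\square$$

The two constraints combine into our first main result.

**Theorem 3.3.** *Let $D$ be a bank containing a filter with nonzero sum, for example the GTF or any other tight frame. Let $f$ be the octagon and $N^2\le n$. With probability at least $0.9$, for all $\lambda>0$ and $0<\beta\le2$, every minimizer of (1) satisfies*
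$$\|\hat u-f\|^2\ge c\,(\log n/n)^{1/3}.$$

**Proof.** Suppose the error is at most $\varepsilon h_n$, with $\varepsilon\le1$. By (2), $\sigma^2\lesssim\varepsilon^3\log n$. Lemmas 3.1 and 3.2 give
$$c_1\log n\le\lambda\lesssim\varepsilon^3\log n+\sqrt{\log n}.$$
This fails for a small constant $\varepsilon$ and large $n$. □

The theorem allows $\lambda$ and $\beta$ to be tuned with knowledge of both the data and the phantom. In the excluded range $\beta>2$, the threshold $\theta$ exceeds the largest value of the phantom.

## 4. The cost of an edge under the GTF

The competitor in lemma 3.2 suggests a repair: penalize only the high-pass channels $D'=(D_1,\dots,D_{17})$ of the GTF. In this section we determine what $D'$ charges for an edge. We assume $N\ge12$.

For a triple $v=(v_1,v_2,v_3)$, put
$$\hat v_0=v_1+2v_2+v_3,\qquad\hat v_1=v_3-v_1,\qquad\hat v_2=-v_1+2v_2-v_3 .$$
A *site* is a pixel position, and its *patch* is the $3\times3$ array centred there. Let $w_{ij}$ be the result of applying form $i$ horizontally and form $j$ vertically to the patch. By the formulas in [15, section 4], the 17 coefficients at a site are nonzero multiples of the following forms:

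- group I: $w_{01},\ w_{10},\ w_{01}\pm w_{10}$;
- group II: $w_{02},\ w_{20},\ w_{02}-w_{20},\ w_{11},\ w_{02}+w_{20}\pm2w_{11},\ w_{22},\ w_{02}\pm w_{22},\ w_{20}\pm w_{22}$;
- group III: $w_{12},\ w_{21}$.

Up to signs, this list is invariant under the symmetries of the square. The *cost* of a site is the number of its nonzero forms. A site is *flat* if its cost is zero, that is, if its patch is constant. Write $[x]=1$ for $x\neq0$ and $[0]=0$.

**Lemma 4.1.** *(i) If $(w_{01},w_{10})\ne0$, group I contributes at least 3.*

*(ii) If $(w_{02},w_{20})\ne0$, group II contributes at least 6. Otherwise it contributes $3[w_{11}]+5[w_{22}]$.*

*(iii) A patch with rows $0,0,v$ has cost*
$$2[\hat v_0]+3[\hat v_1]+4[\hat v_2]+[v_1]+2[v_2]+[v_3]+[v_1+v_2]+[v_2+v_3]+[v_1+v_3].$$

*(iv) A patch with rows $0,v,v'$ and $v$ nonconstant has cost at least 4. If its left column also vanishes, the cost is at least 7, unless all its rows and columns are arithmetic progressions.*

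**Proof.** Part (i) is immediate.

(ii) Suppose $w_{02}\neq0=w_{20}$. Then $w_{02}$ and $w_{02}-w_{20}$ are nonzero. So are two of $w_{11},w_{02}\pm2w_{11}$, and two of $w_{22},w_{02}\pm w_{22}$. The transposed case is the same. If both $w_{02}$ and $w_{20}$ are nonzero, we count these two, three of the five forms containing $w_{22}$, and one of $w_{02}-w_{20},\,w_{02}+w_{20}\pm2w_{11}$. The remaining case is read off the list.

(iii) Substitute $w_{i0}=w_{i1}=-w_{i2}=\hat v_i$ in the list.

(iv) We have $(w_{i0},w_{i1},w_{i2})=(2\hat v_i+\hat v_i',\ \hat v_i',\ 2\hat v_i-\hat v_i')$. For $i=1$ or $i=2$, two of these three numbers are nonzero. Parts (i) and (ii) then give cost at least 4.

If the left column vanishes too, then $w_{i2}=w_{i0}-2w_{i1}$ and $w_{2j}=w_{0j}-2w_{1j}$. Suppose first that $(w_{02},w_{20})\neq0$. The cost is at least 7 unless groups I and III vanish. In that event $w_{11}=0$ and $w_{02}=w_{20}=w_{22}$, and the cost is exactly 7.

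Suppose next that $w_{02}=w_{20}=0$. Then $w_{22}=-2w_{21}=-2w_{12}$. If this number is nonzero, the cost is at least $5+2$. If it is zero, all horizontal and vertical second differences vanish. □

A *run* is a maximal string of nonflat sites in a row or column, with a flat site adjacent to each end. Its *jump* is the difference between the values at these flat sites. Because patches overlap, no run has length 1, and a run of length 2 consists of the two patches of a perfect axis-parallel step.

A run is *proper* unless it has length 3 and jump 0. A nonflat site is *irregular* if it lies in no run of length 2.

**Theorem 4.2.** *Every real image $u$ satisfies*
$$\|D'u\|_0\ge18\,\#\{\text{proper runs}\}+\tfrac14\,\#\{\text{irregular sites}\}.$$

**Proof.** We use a discharging argument, in which sites pay the ends of proper runs.

Consider one end, and subtract the value at the adjacent flat site. After a symmetry, the first site of the run has rows $0,0,v$ with $v\ne0$, and the second has rows $0,v,v'$. Call the end *straight* if $v$ is constant, and *bent* otherwise. Call a bent end *affine* if $\hat v_2=0\ne\hat v_0$. The payments are as follows.

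| End | From its first site | From its second site |
|---|---|---|
| straight | 9 | 0 |
| affine | 7.5 | 2 |
| other bent | 6 | 3.5 |

We claim that no site pays more than its cost. Note that a site can pay a horizontal run only if an outer column of its patch is constant.

*Case 1: the site is the first site of an end.* Say its rows are $0,0,v$. It pays nothing to the other end of this vertical run, since runs of length 2 have straight ends. We apply lemma 4.1(i)–(iii).

- If $v_1v_3\ne0$, it pays no horizontal run. Its cost is 9 for a straight end, at least 10 for an affine end, and at least 6 otherwise.
- If $v$ is a multiple of $(0,0,1)$ or its reversal, the cost is 12. The site pays 6 vertically. Horizontally it can only be the first site of one end, to which it pays 6.
- Otherwise $v$ is a multiple of $(0,1,t)$ or its reversal. The cost is at least 10, and it is 11 in the affine case $t=2$. Horizontally the site can only be a second site. It cannot pay two horizontal ends, for their run would have length 3 and jump 0. So it pays at most $9.5$, or at most 11 when $t=2$.

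*Case 2: the site pays only as a second site.* A single payment is covered by lemma 4.1(iv).

Suppose it pays both ends of a run, say a vertical one. Its rows are $0,v,(d,d,d)$ with $d\ne0$, so it pays no horizontal run. If both ends are affine, it pays 4, which is covered. Otherwise $\hat v_2\ne0$ or $\hat v_0\in\{0,4d\}$. Then $w_{20}=2\hat v_2$ or $w_{02}=2\hat v_0-4d$ is nonzero. Since $w_{01}=4d\neq0$, the cost is at least 9, while the payment is at most 7.

Suppose finally that it pays one vertical and one horizontal end. By lemma 4.1(iv), either its cost is at least 7, or both ends are affine and it pays 4. This proves the claim.

Call a nonflat site *idle* if it pays nothing. Summing over sites gives
$$\|D'u\|_0\ge18\,\#\{\text{proper runs}\}+\tfrac12\#\{\text{bent ends}\}+\#\{\text{idle sites}\}.$$

At a straight end of a proper run of length at least 3, the second site is idle. Indeed, it has no constant column, and if the length is 3 then the other end is straight too. An idle site arises in this way from at most two ends. Every irregular site is idle, or pays a bent end, or is the first site of such a straight end. So there are at most $2\#\{\text{bent ends}\}+3\#\{\text{idle sites}\}$ irregular sites, and the theorem follows. □

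Equality holds for a wide axis-parallel stripe. A sharp diagonal edge costs $12+14+14+12=52$ per row, whereas a staircase with long steps costs only $36+o(1)$ per row.

We now transfer the inequality to the envelope $\Psi=P_{D'}$.

**Proposition 4.3.** *There are $h_0,c_4,C_4>0$ with the following property. Let $f$ be the octagon, $\beta\le N^{-2}$, and let $u$ be an image with $\|u-f\|^2\le h\le h_0$. Then*
$$\Psi(u)\ge36N-C_4Nh+c_4/h .$$

**Proof.** By (2) we may assume $\Psi(u)\lesssim N$. Let $\Psi_{\rm mix}$ be the part of $\Psi(u)$ due to the four channels $w_{11},w_{12},w_{21},w_{22}$. Let $\nu(\tau)$ be the number of coefficients of modulus greater than $\tau$.

*Step 1: a stable form of theorem 4.2.* Treat coefficients of modulus at most $\tau$ as zero, and define flat sites and runs accordingly. All other notions above can be read from the zero pattern. For a vertical run, the type of an end is given by $w_{01},w_{12},w_{21}$ at its first site. If the run has length 3, it is proper exactly when $w_{01}$ is nonzero at its middle site.

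Call a coefficient *ambiguous* if its modulus lies in $(\tau,A\tau]$, where $A$ is a large constant. Let $a$ be the number of these. Suppose none lies within distance 4 of a given site. Project the surrounding $11\times11$ window onto the subspace on which the coefficients treated as zero vanish. There are finitely many such subspaces, so each coefficient moves by $O(\tau)$. For large $A$, the projected window has exactly the prescribed zero pattern.

Each assertion about a single site in the proof of theorem 4.2 involves only this window. Those assertions therefore hold at all but $O(a)$ sites, and
$$\nu(\tau)\ge18\,\#\{\text{proper runs}\}+\tfrac14I-Ca, \tag{8}$$
where $I$ counts the irregular sites.

Let $T=A^J\theta$ and $M=\nu(\theta)-\nu(T)$, with a constant $J$ to be fixed. Choose $\tau=A^j\theta$ with $0\le j<J$ so that $a\le M/J$.

In a run of length 2 with jump $d$, each coefficient equals $\kappa d+O(\tau)$. Here $\kappa$ ranges over a fixed finite set, and $\kappa=0$ for the mixed channels. For large $A$, a coefficient $t$ in such a run with $|t|>A\tau$ is therefore not mixed and satisfies $|d|\le C_0|t|$.

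Call a run *weak* if it has length 2 and $|d|\le C_0T$. Call all other proper runs *strong*. Then
$$M\le\nu(\theta)-\nu(\tau)+a+17I+34\,\#\{\text{weak runs}\},$$
$$\Psi_{\rm mix}\le\Psi(u)-\nu(\theta)+M+4I .$$
The first inequality and (8) give
$$\nu(\theta)\ge18\,\#\{\text{strong runs}\}+M/136+I/8-C'a.$$
Taking $J\ge272C'$ and using the second inequality, we obtain
$$\Psi(u)\ge18\,\#\{\text{strong runs}\}+\Psi_{\rm mix}/272. \tag{9}$$

*Step 2: counting strong runs.* There are $N+O(1)$ rows and columns meeting $K$. All but $O(Nh)$ of them contain at least $N/8$ pixels with $u\ge\frac74$ and at least $N/8$ with $u\le\frac54$. Take such a row or column, and suppose that its sites contribute $\Psi_0<N/8$ to $\Psi(u)$. It then contains a flat site of each kind, and these two sites divide it into two arcs.

Suppose one arc contains no strong run. Between successive flat sites of that arc, $u$ changes by at most $C\theta\sqrt\psi$, where $\psi$ is the penalty at the sites involved. For adjacent flat sites, this holds because their coefficients are at most $\tau\lesssim\theta$ and control all differences within a patch. Across a weak or improper run, the change is $O(T)=O(\theta)$ and $\psi\ge1$. By the Cauchy–Schwarz inequality,
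$$\tfrac12\le C\theta\sqrt{N\Psi_0}.$$
Since $\theta\le\sqrt2/N$, this forces $\Psi_0\gtrsim N$.

Only $O(1)$ rows and columns have $\Psi_0\gtrsim N$. Hence there are at least $2N-O(Nh)$ strong runs.

*Step 3: the mixed channels.* Let $k=\lceil A'Nh\rceil$, with $A'$ a large constant. Place $\asymp N/k$ disjoint squares of $k\times k$ pixels along a slanted side of $K$. Centre them within one pixel of that side and keep them away from the other sides. In at least half of them, the mean of $(u-f)^2$ is $O(1/A')$.

In such a square consider the rectangle differences
$$\Delta g=g(x,y)-g(x',y)-g(x,y')+g(x',y').$$
The mean of $|\Delta f|$ over $x,x',y,y'$ is bounded below by an absolute constant. For large $A'$, some rectangle therefore has $|\Delta u|\ge c$.

On the other hand, $\Delta u$ is a sum of at most $k^2$ mixed differences of adjacent pixels. Each is a fixed linear combination of the four mixed coefficients at one site. If the square contributed less than 1 to $\Psi_{\rm mix}$, the squares of its mixed coefficients would sum to less than $\theta^2$. This would give $|\Delta u|\le Ck\theta\le CA'h$, which is impossible for small $h_0$.

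Thus $\Psi_{\rm mix}\gtrsim1/h$. Substituting this and step 2 in (9) completes the proof. □

## 5. A lower bound without the low-pass penalty

By proposition 4.3, following a slanted edge to accuracy $h$ carries a surcharge of order $\lambda/h$. We now show that the likelihood cannot repay it when $h\ll n^{-1/3}$.

For a set $S$ of pixels, let $|S|$ be its cardinality and $\operatorname{per}S$ the number of its boundary edges in the plane. The next lemma uses the coarse graining of Fisher, Fröhlich and Spencer [9].

**Lemma 5.1.** *With high probability, every set $S$ of pixels satisfies*
$$|W(\mathbf 1_S)|\lesssim\sigma\sqrt{|S|\operatorname{per}S\,\log n}.$$

**Proof.** By Bernstein's inequality and a union bound, with high probability
$$|W(\mathbf 1_{B\cap\Omega})|\lesssim\sigma k^{3/2}\sqrt{\log n}$$
for all dyadic squares $B$, where $k$ is the side of $B$ in pixels.

Let $S_k$ be the union of the dyadic squares of side $k$ that are more than half filled by $S$. Then $S_1=S$, and $S_k$ is empty for large $k$. If $S_k$ and $S_{2k}$ differ in a dyadic square of side $2k$, then both $S$ and its complement have at least $k^2/2$ pixels there. By the relative isoperimetric inequality, that square contains $\gtrsim k$ boundary edges of $S$.

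There are thus $O(\min\{\operatorname{per}S/k,\ |S|/k^2\})$ such squares. Multiply by $\sigma k^{3/2}\sqrt{\log n}$ and sum over dyadic $k$. □

**Theorem 5.2.** *Let $D=D'$, let $f$ be the octagon, and let $N^2\le n$. With probability at least $0.9$, for all $\lambda>0$ and $0<\beta\le N^{-2}$, every minimizer of (1) satisfies*
$$\|\hat u-f\|^2\ge c\,n^{-1/3}.$$

**Proof.** Suppose the error is at most $h=\varepsilon n^{-1/3}$, with $\varepsilon\le1$ fixed. Then $Nh\gtrsim1$, and $\lambda\ge c_1\log n$ by lemma 3.1.

We first build a staircase competitor. Let $k=\lceil A''Nh\rceil$, with $A''$ a large constant, and fix a tiling by $k\times k$ blocks. Let $U$ be the union of the blocks inside $K$ at distance at least $k/N$ from its boundary. Put $u^*=1+\mathbf 1_U$.

At most $N-4k$ rows and columns meet $U$, each in an interval, and $U$ has $O(N/k)$ corners. Away from the corners, each boundary edge accounts for two sites of cost 9. Hence
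$$\Psi(u^*)\le36(N-4k)+CN/k .$$
For large $A''$, proposition 4.3 gives
$$X:=\Psi(\hat u)-\Psi(u^*)\ge c_4/(2h). \tag{10}$$

Let $v=\hat u-u^*$, so that $\|v\|^2\lesssim h$. By (3), (4) and lemma 2.1(ii),
$$\lambda X\le Cnh^2\log n+W(v). \tag{11}$$

It remains to estimate $W(v)$. Call a pixel edge *rough* if it lies on $\partial\Omega$ or $\partial U$, or if it borders a site where $\hat u$ has a coefficient of modulus above $\theta$. There are $O(N+X)$ rough edges. Over the other edges, the absolute differences of $v$ sum to at most
$$C\theta N\sqrt{\Psi(\hat u)}\lesssim\sqrt{N+X}.$$
The level sets $S_t=\{v>t\}$, $t>0$, therefore satisfy
$$\operatorname{per}S_t\le C(N+X)+s(t),\qquad\int_0^\infty s(t)\,dt\lesssim\sqrt{N+X}.$$

We have $|v_p|\le N\|v\|\le N$ and $\int t|S_t|\,dt\lesssim N^2h$. Splitting the first integral below at $t=1/N$ and using the Cauchy–Schwarz inequality, we get
$$\int_0^\infty\sqrt{|S_t|}\,dt\lesssim N\sqrt{h\log n},$$
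$$\int_0^\infty\sqrt{|S_t|s(t)}\,dt\lesssim N\big(h(N+X)\big)^{1/4}\lesssim N\sqrt{h(N+X)}.$$
The same bounds hold for $-v$. Integrating lemma 5.1 over the levels gives
$$|W(v)|\lesssim\log n\,\sqrt{nh(1+X/N)}\lesssim\log n\,\sqrt{nh^2X},$$
where the last step uses (10) and $1/N\lesssim h$.

Now (11) yields $X\lesssim nh^2+\sqrt{nh^2X}$, and so $X\lesssim nh^2$. Together with (10), this gives $\varepsilon^3=nh^3\gtrsim1$, which is false for a small constant $\varepsilon$. □

For orientation, the experiments in [15] use $\beta\le10^{-5}$ and $N\le256$, so they satisfy $\beta\le N^{-2}$ in their units of intensity.

## 6. Attainable rates

In this section we show that theorem 3.3 is sharp, and that other penalties do better. Define
$$H^2(u,u')=\int\big(\sqrt{Ru+\gamma}-\sqrt{Ru'+\gamma}\big)^2 .$$
Every fixed $u\ge0$ satisfies $\mathbb E\,e^{(F(f)-F(u))/2}=e^{-nH^2(u,f)/2}$. Consider a countable family of such functions, with weights satisfying $\sum e^{-L(u)}\le1$. As in Barron and Cover [1], Markov's inequality and a union bound show that, with probability at least $1-1/n$,
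$$nH^2(u,f)\le F(u)-F(f)+2L(u)+2\log n \tag{12}$$
throughout the family.

**Lemma 6.1.** *For each integer $d\ge1$, fix a list of at most $n^{Cd}$ subspaces of images, each of dimension at most $d$. With high probability, every minimizer within $n^{-5}$ of a subspace in list $d$, in the maximum norm, satisfies*
$$nH^2(\hat u,f)\le F(\hat u)-F(f)+C'd\log n .$$

**Proof.** By (6), $n\int R\hat u$ is at most the number of observed lines. So with high probability $0\le\hat u\le n^2$.

In each listed subspace take an $n^{-5}$-net of the ball of radius $2n^2$. Add the constant $2n^{-5}$ to each net point and keep the nonnegative images. List $d$ produces $n^{O(d)}$ images, so we may give them weights $L=O(d\log n)$. One of them, $\bar u$, satisfies $\hat u\le\bar u\le\hat u+4n^{-5}$. Then $F(\bar u)\le F(\hat u)+1$ and $nH^2(\hat u,f)\le nH^2(\bar u,f)+1$. Apply (12) to $\bar u$. □

The next lemma converts a bound on $H$ into a bound on the image error.

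**Lemma 6.2.** *Let $u\ge0$ and $1\le u^\circ\le2$ be images. Put $v=u-u^\circ$ and $H=H(u,u^\circ)$. Then*
$$Z:=\#\{p:|v_p|\ge\tfrac14\}\lesssim N^3H^2,\qquad\|v\|^2\lesssim NH^2+N^3H^4 .$$

**Proof.** Let $z$ be a vector with $z_pv_p\ge z_p^2$ for all $p$, and with either $\max|z_p|\le1$ or $\sum z_p^2\le N$. Put $g=\sum z_pb_p$, where $b_p$ is a fixed smooth bump, rescaled to pixel $p$ and having mean 1 there.

By filtered backprojection [11], $g=R^*\psi$ with $\psi=\sum z_p\psi_p$, where
$$|\psi_p(\ell)|\lesssim\big(1+N\operatorname{dist}(\ell,p)\big)^{-2},\qquad\|\psi\|^2\lesssim\|g\|_{\dot H^{1/2}}^2\lesssim N^{-1}\sum z_p^2 .$$
Both $\sum_p|\psi_p|$ and $\sum_p\psi_p^2$ are $O(N)$. Hence $|\psi|\lesssim N$ under either assumption on $z$.

For $|t|\le1$, the integrand of $H^2$ is at least
$$c\min\{(Rv)^2,|Rv|\}\ge c(tRv-t^2).$$
Take $t=\varepsilon\psi/N$, with $\varepsilon$ a small constant, and integrate. This gives $\sum z_pv_p\lesssim N^3H^2$.

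For the first claim, take $z_p=\frac14\operatorname{sign}v_p$ where $|v_p|\ge\frac14$, and $z_p=0$ elsewhere. For the second, take $z=v\min\{1,(N/\sum v_p^2)^{1/2}\}$. □

Let $D^\sharp$ be the bank of five filters consisting of the first differences in the directions $(1,0),(0,1),(1,1),(1,-1)$ and the composition of these four differences. The first four give the familiar eight-neighbour Potts penalty (see [13]). The fifth vanishes along straight edges in all four directions, and so detects corners. All five have zero sum, so $D^\sharp$ is not a tight frame.

**Theorem 6.3.** *There are constants $C_5,\varepsilon>0$ and numbers $\beta_0(n)>0$ such that, for $\lambda=C_5\log n$ and $0<\beta\le\beta_0(n)$, each of the following holds with probability at least $0.9$.*

*(i) Let $f$ be any phantom, let $D$ be the GTF or $D'$, and let $N=\lfloor\varepsilon(n/\lambda)^{1/3}\rfloor$. Every minimizer satisfies $\|\hat u-f\|^2\lesssim(\log n/n)^{1/3}$.*

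*(ii) Let $f$ be the octagon, $D=D^\sharp$ and $N=\lfloor\varepsilon(n/\lambda)^{1/2}\rfloor$. Every minimizer satisfies $\|\hat u-f\|^2\lesssim n^{-1/2}\log^{5/2}n$.*

*(iii) Let $f$ be any phantom. The minimizer $\tilde f$ of $F$ over a suitable finite set of phantoms, depending only on $n$, satisfies $\|\tilde f-f\|^2\lesssim n^{-2/5}\sqrt{\log n}$.*

**Proof.** Call a coefficient of $\hat u$ *active* if its modulus exceeds $\theta$. For each $n$ there are finitely many possible active sets. So, for small $\beta_0(n)$, the image $\hat u$ is within $n^{-5}$ of the subspace on which its inactive coefficients vanish.

(i) Let $s$ be the number of active high-pass coefficients. The kernel of $D'$ consists of the constants, so lemma 6.1 applies with $d=s+1$. Define $Z$ and $H$ by lemma 6.2 with $u^\circ=f_N$.

The low-pass filter of the GTF is nonnegative, with central entry $\frac14$. An inactive low-pass coefficient at $p$ thus forces $\hat u_p\le4\theta\le\frac12$. For either bank it follows that
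$$P_D(f_N)-P_D(\hat u)\le CN+Z-s.$$
For large $C_5$, minimality, (4) and lemma 6.1 give
$$nH^2(\hat u,f)\lesssim nN^{-2}+\lambda N+\lambda Z .$$
Since $H^2(f_N,f)\lesssim N^{-2}$ and $\lambda N^3\le\varepsilon^3n$, lemma 6.2 yields $H^2\le CN^{-2}+C\varepsilon^3H^2$. For small $\varepsilon$ we conclude that $H^2\lesssim N^{-2}$. Lemma 6.2 then gives $\|\hat u-f\|^2\lesssim1/N$.

(ii) Let $s_1$ count the active first differences and $s_2$ the active coefficients of the fifth filter. Some three consecutive rows contain at most $3s_1/N$ active horizontal differences. Some column contains at most $s_1/N$ active vertical differences.

An image is determined by one pixel value in that column, the differences along those rows and that column, and the output of the fifth filter. Indeed, this output and three consecutive rows determine the horizontal differences in the next row. Lemma 6.1 therefore applies with $d=\lceil1+s_2+4s_1/N\rceil$.

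Let $u^\circ$ be $f$ sampled at the pixel centres, and define $Z$ and $H$ accordingly. Consider the periodic lattice lines in the four directions that meet $\{u^\circ=2\}$, and let $M\le4N$ be their number. Each meets that set in one interval, and contains $\gtrsim N$ pixels of each of the values 1 and 2. The fifth filter vanishes on $u^\circ$ except near the eight vertices. Hence $P_D(u^\circ)\le2M+C$.

If one of these lines has fewer than two active differences, then $\hat u$ varies along it by at most $N\theta\le\frac14$. It then contains $\gtrsim N$ pixels counted by $Z$. Consequently
$$(2M-s_1)_+\lesssim Z/N\lesssim N^2H^2 .$$

For large $C_5$, the penalty absorbs the terms in $d\log n$ that come from $s_2$ and $(s_1-2M)_+$. Minimality, (4) and lemmas 2.1(ii) and 6.1 give
$$nH^2\lesssim nN^{-2}\log n+\lambda+\lambda N^2H^2 .$$
Since $\lambda N^2\le\varepsilon^2n$, we get $H^2\lesssim N^{-2}\log n$ for small $\varepsilon$. By lemma 6.2, $\|\hat u-f\|^2\lesssim N^{-1}\log^2n$.

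(iii) Let $\delta=n^{-2/5}$. The compact convex subsets of $\Omega$ have a Hausdorff $\delta$-net of cardinality $\exp O(\delta^{-1/2})$ [8]. Minimize $F$ over the corresponding phantoms, and put $v=\tilde f-f$. By (12), (4) and lemma 2.1(ii),
$$\|Rv\|^2\asymp H^2(\tilde f,f)\lesssim\delta^2\log n .$$

If $v\neq0$, let $g$ be its mollification at scale $\rho=c\|v\|^2$. Convex subsets of $\Omega$ have bounded perimeter, so
$$\int vg\ge\|v\|^2-C\rho\ge\tfrac12\|v\|^2$$
for small $c$. Also $\|g\|_{\dot H^{1/2}}^2\lesssim\|v\|^2/\rho\lesssim1$. Duality gives $\|v\|^2\lesssim\|Rv\|$, which proves the claim. □

## 7. Conclusions

For idealized SPECT data, $N^2\le n$ and $\beta\le2$, the best squared error of a global minimizer of the model of [15] on the octagon has the exact order $(\log n/n)^{1/3}$. No fixed tight frame of finitely supported filters improves it. Noise forces a weight of order at least $\log n$, an effect analogous to the minimal penalties of Gaussian model selection [2]. On a fine grid, such a weight makes isolated spikes cheaper than any accurate image.

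Exempting the low-pass channel removes that competitor. For $\beta\le N^{-2}$, however, an axis-parallel staircase takes its place and the exponent remains $1/3$. This is the exponent of wavelet shrinkage, and it occurs on a phantom whose edges follow the directions of the GTF filters. Five difference filters reach the exponent $1/2$ on that phantom, so the choice of filters matters more there than their number.

The results are asymptotic and concern global minimizers. They do not bound the error of the particular local minimizer, or early-stopped iterate, returned by the algorithm of [15]. Whether theorem 5.2 extends to $\beta\gg N^{-2}$ remains open.

## References

[1] Barron A R and Cover T M 1991 Minimum complexity density estimation *IEEE Trans. Inf. Theory* **37** 1034–54

[2] Birgé L and Massart P 2007 Minimal penalties for Gaussian model selection *Probab. Theory Relat. Fields* **138** 33–73

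[3] Blake A and Zisserman A 1987 *Visual Reconstruction* (Cambridge, MA: MIT Press)

[4] Cai J-F, Dong B, Osher S and Shen Z 2012 Image restoration: total variation, wavelet frames, and beyond *J. Am. Math. Soc.* **25** 1033–89

[5] Candès E J and Donoho D L 2002 Recovering edges in ill-posed inverse problems: optimality of curvelet frames *Ann. Stat.* **30** 784–842

[6] Chambolle A 1995 Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations *SIAM J. Appl. Math.* **55** 827–63

[7] Demaret L, Friedrich F, Liebscher V and Winkler G 2013 Complexity $L^0$-penalized M-estimation: consistency in more dimensions (arXiv:1301.5492)

[8] Dudley R M 1974 Metric entropy of some classes of sets with differentiable boundaries *J. Approx. Theory* **10** 227–36; Bronshtein E M 1976 $\varepsilon$-entropy of convex sets and functions *Sib. Math. J.* **17** 393–8

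[9] Fisher D S, Fröhlich J and Spencer T 1984 The Ising model in a random magnetic field *J. Stat. Phys.* **34** 863–70

[10] Li Y-R, Dai D-Q and Shen L 2010 Multiframe super-resolution reconstruction using sparse directional regularization *IEEE Trans. Circuits Syst. Video Technol.* **20** 945–56

[11] Natterer F 1986 *The Mathematics of Computerized Tomography* (Stuttgart: Teubner)

[12] Petrov V V 1995 *Limit Theorems of Probability Theory* (Oxford: Clarendon) (for the Berry–Esseen and Bernstein inequalities)

[13] Storath M, Weinmann A, Frikel J and Unser M 2015 Joint image reconstruction and segmentation using the Potts model *Inverse Problems* **31** 025003

[14] Tropp J A 2012 User-friendly tail bounds for sums of random matrices *Found. Comput. Math.* **12** 389–434

[15] Zheng W, Li S, Krol A, Schmidtlein C R, Zeng X and Xu Y 2019 Sparsity promoting regularization for effective noise suppression in SPECT image reconstruction *Inverse Problems* **35** 115011
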